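# Asymptotically Efficient Identification of ARX Systems Under Sparse and Noisy One-Bit Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** For persistently excited ARX systems with Gaussian noise, Liu, Ke, Shao and Zhao (2026) attained the Cramér–Rao lower bound of the unquantized data (original CRLB) by sending one error-free bit at every sampling instant. This paper determines how much of that communication is needed. One bit is sent at each of the prescribed times $t_1<t_2<\cdots$, without feedback, over a memoryless binary-input channel of capacity $C>0$ nats. A deterministic recursive algorithm attains the original CRLB, in distribution and in covariance, whenever $t_{i+1}/t_i\to1$. The number of transmissions up to time $k$ therefore needs to exceed $\ln k$ only by an arbitrarily slowly diverging factor. If the input rule does not depend on the parameter, two converses hold for every scheme at almost every parameter. First, the condition $t_{i+1}/t_i\to1$ is necessary. Second, with $\nu$ parameters and $r\ln k$ transmissions, the asymptotic efficiency is at most $\max\{0,1-\nu/(2Cr)\}$. A randomized scheme approaches this bound as $\nu\to\infty$ with $r/\nu$ fixed.

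## 1 Introduction

### 1.1 Background and motivation

In networked identification, the node that measures a system is often not the node that needs its model. Each transmission between them costs energy, and a transmitted bit may be flipped or lost. It is natural to ask under which communication conditions the remote node can be as accurate, at all large times, as an estimator that holds the raw data.

For autoregressive systems with exogenous inputs (ARX systems), Liu et al. (2026) gave a sufficient condition. Their quantizer computes the recursive least-squares (RLS) estimate, and their remote estimator follows it by a sign-driven stochastic approximation (SA). This RLS–SA algorithm attains the original CRLB with $k$ bits up to time $k$. It needs an error-free link, because one flipped bit leaves a permanent offset between the remote estimate and the quantizer's copy of it. Those authors list channel noise and packet drops as an open topic.

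### 1.2 Related literature

Methods that quantize the current output attain the CRLB of the quantized observations (Wang and Yin, 2007; You, 2015; see also arXiv:2612.22214). Under Gaussian noise, this bound is at least $\pi/2$ times the original one. An encoder that sees all the data loses nothing at a single known horizon (Kipnis and Duchi, 2017). Our problem differs in that one bit stream must serve every horizon.

Low communication rates have been studied in neighbouring problems. Fellouris (2012) estimates a scalar drift efficiently from error-free, event-triggered bits. Han, Kostina and Hassibi (2026) show that $\Theta(\log T)$ bits are necessary and sufficient for $\tilde O(\sqrt T)$ regret in online linear-quadratic control. Their result concerns the order of the regret, whereas the CRLB concerns the leading constant of the error. We show that no fixed multiple of $\ln k$ attains that constant. Jinan, Parag and Tyagi (2020) find the optimal accuracy for tracking a first-order autoregressive process over an error-free link, when its dimension tends to infinity before the horizon does.

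Several of our tools are known:

- Transmitting a local RLS estimate is the idea of Liu et al. (2026).
- Zooming quantizers are due to Brockett and Liberzon (2000) and Nair and Evans (2004).
- Tree codes and their use for tracking over noisy channels come from Schulman (1996), Sahai and Mitter (2006), Sukhavasi and Hassibi (2011), and Khina et al. (2016). We decode with the stack algorithm (Jelinek, 1969).
- The entropy-power recursion in Section 4.4 is standard in sequential rate-distortion theory (Tatikonda et al., 2004).
- The gain–shape update in Section 4.5 follows Jinan et al. (2020).

### 1.3 Main contributions

All results concern Gaussian ARX systems under the assumptions of Section 2.2, with transmission times fixed in advance.

i) The convergence and efficiency theorems of Liu et al. (2026) are extended to every schedule with $t_{i+1}/t_i\to1$ and every memoryless binary-input channel of positive capacity, without feedback. If the input rule does not depend on the parameter, this condition on the schedule is also necessary, apart from a null set of parameters (Theorems 2 and 3).

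ii) With one bit per sample and any given $p$, the $L^p$ distance to the RLS estimate is made $O(1/k)$, even over a noisy channel (Theorem 1). The RLS–SA algorithm gives $O(k^{-\alpha})$ with $\alpha<1$.

iii) For $r\ln k$ transmissions and a parameter-independent input rule, no scheme has efficiency above $\max\{0,1-\nu/(2Cr)\}$, apart from a null set of parameters (Theorem 4). For fixed $r/\nu$ and $\nu\to\infty$, a scheme with shared randomness approaches this bound at every system (Theorem 5).

### 1.4 Overview and notations

Section 2 states the problem and Section 3 gives the algorithm. Section 4 proves the results, Section 5 illustrates them, and Section 6 concludes. Auxiliary lemmas are proved in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The sign function acts componentwise, with $\operatorname{sgn}0=1$. Mutual information $\mathrm I$ and differential entropy $\mathrm h$ are in nats. The letter $c$ denotes finite constants that do not depend on time indices.

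## 2 Preliminaries

### 2.1 Problem formulation

The ARX system is
$$y_k=\phi_k^T\theta+d_k,\qquad \phi_k=[-y_{k-1},\dots,-y_{k-m},u_{k-1},\dots,u_{k-n}]^T,\quad k\ge1,\tag{1}$$
with zero initial conditions and unknown $\theta\in\mathbb R^\nu$, where $\nu=m+n$. Let $\mathcal F_k=\sigma(u_0,y_1,u_1,\dots,y_k,u_k)$.

A *schedule* is a deterministic sequence of positive integers $t_1<t_2<\cdots$. Put $N(k)=\#\{i:t_i\le k\}$. At time $t_i$, the quantizer sends one bit computed from the data observed so far. The remote estimate $\hat\theta_k$ is computed from the first $N(k)$ channel outputs, and $\tilde\theta_k=\hat\theta_k-\theta$.

A *scheme* is such a quantizer–estimator pair. In the converse results, both sides may use a shared random seed, and the quantizer may see all earlier channel outputs.

With $R$ and $\delta_d$ as in Section 2.2, $k$ times the original CRLB tends to $\bar\Sigma=\delta_d^2R^{-1}$.

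**Definition 1.** The estimate is asymptotically efficient *in distribution* if $\sqrt k\tilde\theta_k\xrightarrow{d}\mathcal N(0,\bar\Sigma)$, and *in covariance* if $k\mathbb E[\tilde\theta_k\tilde\theta_k^T]\to\bar\Sigma$.

**Definition 2.** With $Y_k=\sqrt k\,\bar\Sigma^{-1/2}\tilde\theta_k$, the *efficiency* of the estimate is
$$\operatorname{eff}(\theta)=\nu\big/\limsup_{k\to\infty}\mathbb E\|Y_k\|^2 .$$

### 2.2 Assumptions

**Assumption 1.** The signals have the form $[y_k,u_k]^T=\bar F(k)+\sum_{i\ge0}F_i(k)e_{k-i}$. The $e_k$ are independent zero-mean vectors with $\sup_k\|e_k\|_{L^p}<\infty$ for all $p$. The coefficients are deterministic, $\bar F$ is bounded, and $\sum_i\sup_k\|F_i(k)\|<\infty$. The limit $R=\lim_k k^{-1}\sum_{l\le k}\mathbb E[\phi_l\phi_l^T]$ exists and is positive definite.

**Assumption 2.** The noise $d_k\sim\mathcal N(0,\delta_d^2)$, with $\delta_d>0$, is independent of $\mathcal F_{k-1}$.

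**Assumption 3.** The channel is memoryless, with output densities $f_0,f_1$ and capacity $C>0$. Equivalently, $Z=\int\sqrt{f_0f_1}<1$. The channel noise, the seed and the system signals are mutually independent.

The last assumption is used only in the converses.

**Assumption 4.** The variance $\delta_d^2$ and the conditional law of $u_k$ given $(\mathcal F_{k-1},y_k)$ do not depend on $\theta$. Assumption 1 holds for every $\theta$ in an open set $\Theta$.

**Remark 1.** Assumptions 1 and 2 cover the setting of Liu et al. (2026). We state explicitly that $d_k$ is independent of the past, which underlies their formula for the CRLB. Assumption 3 covers bit flips, packet drops and additive noise.

## 3 Algorithm design

The quantizer runs the RLS algorithm from any $z_0$ and $P_0>0$:
$$P_k^{-1}=P_{k-1}^{-1}+\phi_k\phi_k^T,\qquad z_k=z_{k-1}+P_k\phi_k(y_k-\phi_k^Tz_{k-1}).\tag{2}$$

The transmissions are grouped into consecutive frames. Frame $j$ has $8(\nu+1)L_j$ transmissions, where $L_j$ is a design integer, and it starts at time $k_j$. Set
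$$h_1=1,\qquad h_j=(1/k_{j-1}-1/k_j)^{1/2}\quad(j\ge2).$$
By Lemma B.1, $h_j$ is the scale on which the RLS estimate moves between frames.

**Quantization.** The quantizer keeps a centre $x_j$ and a range $H_j$, with $x_0=0$ and $H_1=1$. At time $k_j$ it forms $v_j=z_{k_j}-x_{j-1}$ and sets
$$(x_j,H_{j+1})=\begin{cases}\big(x_{j-1}+\tfrac12H_j\operatorname{sgn}v_j,\ \tfrac34H_j+h_{j+1}\big),&\|v_j\|_\infty\le H_j,\\[2pt] \big(x_{j-1},\ 2H_j+h_{j+1}\big),&\text{otherwise.}\end{cases}\tag{3}$$
The second case is called an *overflow*. The update is determined by $\nu+1$ message bits: the overflow flag and the signs.

**Coding.** Let $\sigma_1,\sigma_2,\dots$ be the message bits of all frames. With the fixed bytes $\mathsf g_0,\mathsf g_1,\ldots\in\{0,1\}^8$ of Lemma A.2, the $i$-th code byte is
$$\textstyle\bigoplus_{l=1}^{i}\sigma_l\,\mathsf g_{i-l}.\tag{4}$$
In frame $j$, each code bit is sent $L_j$ times and recovered by a likelihood-ratio test. By the Bhattacharyya bound, a byte is received wrongly with probability at most $8Z^{L_j}$.

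**Decoding.** The *score* of a bit string of length $i$ is $i$ minus four times the number of its code bytes that differ from the received bytes. The remote estimator keeps a list of strings, which initially contains only the empty string.

**Algorithm 1.** For $j=1,2,\dots$:

*Quantizer side*

1. Run (2) up to time $k_j$, and apply (3).
2. Encode the $\nu+1$ new bits by (4), and send them during frame $j$.

*Remote estimator side*

3. While the highest-scoring string is shorter than $(\nu+1)j$, replace it by its two one-bit extensions. Break ties by a fixed rule.
4. Run (3) with the bits of the highest-scoring string, and call the resulting centre $\hat x_j$.
5. Set $\hat\theta_k=\hat x_j$ for $k_{j+1}\le k<k_{j+2}$. Before time $k_2$, set $\hat\theta_k=0$.

**Remark 2.** Under condition (5) below, step 3 makes a bounded expected number of extensions per message bit (Lemma A.2). Unlike in RLS–SA, the memory grows with the number of bits sent, because (4) uses all earlier message bits. For packet drops and for symmetric flips of probability below $1/2$, the likelihood-ratio test is a majority vote.

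## 4 Main results

We first bound the tracking error, and then deduce convergence and efficiency. The last two subsections treat logarithmic budgets.

### 4.1 The difference between the remote estimate and the RLS estimate

Put $D_j=\sum_{i\le j}(3/4)^{j-i}h_i^2$.

**Theorem 1.** Let Assumptions 1–3 hold, let $p\ge2$, and suppose that
$$8Z^{L_j}\le(4\cdot6^p)^{-8}\quad\text{for all large }j.\tag{5}$$
Then, for every schedule, Algorithm 1 satisfies
$$\|\hat x_j-z_{k_j}\|_{L^p}\le c\sqrt{D_j},\qquad \|\hat\theta_k-z_k\|_{L^p}\le c\sqrt{D_{j+2}}\quad(k_{j+1}\le k<k_{j+2}).\tag{6}$$
In particular, $\|\hat\theta_k-z_k\|_{L^p}$ is $o(k^{-1/2})$ if $k_{j+1}/k_j\to1$. It is $O(1/k)$ if $t_i=i$ and $L_j$ is constant.

**Proof.** **Part 1: the quantizer's centre.** Apply Lemma A.1 with the maximum norm, $\rho=1/2$, $\gamma=3/4$ and $q=4$. Let $V_j=V(v_j,H_j)$, $w_1=z_{k_1}$ and $w_j=z_{k_j}-z_{k_{j-1}}$.

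If there is no overflow, then $\|z_{k_j}-x_j\|_\infty\le H_j/2$. Since $v_{j+1}=(z_{k_j}-x_j)+w_{j+1}$, the lemma gives, in both cases of (3),
$$V_{j+1}\le\tfrac34V_j+V(w_{j+1},h_{j+1}),\qquad V_1=V(w_1,h_1).$$
By Lemma B.1, $\|V(w_j,h_j)\|_{L^p}\le h_j+4\|w_j\|_{L^{4p}}^4/h_j^3\le ch_j$. The Minkowski and Cauchy–Schwarz inequalities now yield
$$\|V_j\|_{L^p}\le c\sum_{i\le j}(3/4)^{j-i}h_i\le c\sqrt{D_j}.\tag{7}$$
Both $H_j$ and $\|z_{k_j}-x_j\|_\infty$ are at most $V_j$.

**Part 2: channel errors.** Suppose that, after frame $j$, the first wrong bit of the decoded string lies in frame $j-\ell_j+1$. Put $\ell_j=0$ if there is no wrong bit. Let $\hat H_i$ be the ranges computed from this string.

We have $\hat H_i=H_i$ for $i\le j-\ell_j+1$. By (3), $\max\{1,\hat H_i/H_i\}$ grows by a factor of at most $3$ per frame, and $H_i\le3H_{i+1}$. Hence
$$H_i,\ \hat H_i\le3^{\ell_j}H_j\qquad(j-\ell_j<i\le j).\tag{8}$$
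Summing the last $\ell_j$ updates gives $\|\hat x_j-x_j\|_\infty\le\ell_j3^{\ell_j}H_j\le6^{\ell_j}V_j$.

Given the system signals, the message bits are fixed and the byte errors are independent. Also, $\ell_j$ is at most the number of bits from the first wrong one to the end of the string. Lemma A.2 with $b=4\cdot6^p$ therefore gives
$$\mathbb E[6^{p\ell_j}\mid\mathcal F_\infty]\le1+c\sum_{l\ge1}2^{-l}.$$
Together with (7), this proves the first bound in (6). The second follows from Lemma B.1, because $1/k_j-1/k\le h_{j+1}^2+h_{j+2}^2$.

**Part 3: the two special cases.** We have
$$k_jD_j=\frac34\,\frac{k_j}{k_{j-1}}\,k_{j-1}D_{j-1}+\Big(\frac{k_j}{k_{j-1}}-1\Big).$$
Thus $k_jD_j\to0$ when $k_j/k_{j-1}\to1$. If $t_i=i$ and $L_j$ is constant, then $k_j$ is linear in $j$, so $D_j=O(j^{-2})$. ∎

Now suppose that $t_{i+1}/t_i\to1$. Choose successively
$$L_j=\lceil\epsilon_j^{-1/2}\rceil,\qquad \epsilon_j=\sup\{\ln(t_{i+1}/t_i):t_i\ge k_j\}.\tag{9}$$
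Then $L_j\to\infty$, so (5) holds for every $p$ and every channel. Moreover, $\ln(k_{j+1}/k_j)\le8(\nu+1)L_j\epsilon_j\to0$.

### 4.2 Almost sure and $L^p$ convergence

**Theorem 2.** Under Assumptions 1–3, let $t_{i+1}/t_i\to1$. Then Algorithm 1 with (9) satisfies
$$\|\tilde\theta_k\|=O\big(\sqrt{\ln k/k}\big)\ \text{ a.s.},\qquad \mathbb E\|\tilde\theta_k\|^p=O(k^{-p/2})\ \text{ for all }p\ge1.$$

**Proof.** The moment bound follows from Theorem 1 and Lemma B.1.

For the almost sure bound, note that $D_j\le c/k_j$ and $\sum_{i\ge j}D_i=4(D_j+1/k_j)\le c/k_j$. By (6),
$$\sum_{j:\,k_j\ge2^s}\mathbb E\|\hat x_j-z_{k_j}\|^4\le c\,4^{-s}.$$
So the probability that $\|\hat x_j-z_{k_j}\|>\sqrt{s2^{-s}}$ for some $k_j\ge2^s$ is at most $c/s^2$. The Borel–Cantelli lemma, Lemma B.1 and $k_{j+2}/k_j\to1$ complete the proof. ∎

### 4.3 The asymptotic efficiency

**Theorem 3.** Let Assumptions 1–3 hold.

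i) If $t_{i+1}/t_i\to1$, then Algorithm 1 with (9) is asymptotically efficient in distribution and in covariance.

ii) If $t_{i+1}/t_i\not\to1$ and Assumption 4 holds, then for any scheme the set of $\theta\in\Theta$ at which it is efficient in either sense has Lebesgue measure zero.

**Proof.** i) By Theorem 1, $\sqrt k(\hat\theta_k-z_k)\to0$ in $L^2$. Both claims now follow from Lemma B.2 i).

ii) Along a subsequence, $t_i/(t_{i+1}-1)\to a<1$. The estimate $T_{t_i}=\hat\theta_{t_{i+1}-1}$ uses no data after time $t_i$, so Lemma A.3 applies to it.

Suppose that efficiency in one of the two senses holds on a set $S$ of positive measure. In the covariance case, use Egorov's theorem to shrink $S$ so that $\mathbb E_\theta\|Y_k\|^2\to\nu$ uniformly on $S$. In both cases, $\sqrt{t_i}\,\bar\Sigma^{-1/2}(T_{t_i}-\theta)$ is tight under the law $\mathbb P_S$ of Lemma A.3. Its limit points $Y$ satisfy $\mathbb E\|Y\|^2\le a\nu<\nu$, which contradicts that lemma. ∎

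**Remark 3.** The condition $t_{i+1}/t_i\to1$ forces $N(k)/\ln k\to\infty$, but the divergence can be arbitrarily slow. Given a nondecreasing $f\ge1$ with $f\to\infty$, take $t_1=1$ and $t_{i+1}=\lceil t_ie^{2/f(t_i)}\rceil$. Then $t_{i+1}/t_i\to1$ and $N(k)\le1+\frac12f(k)\ln k$.

**Remark 4.** The proof of ii) also applies to error-free, real-valued messages. One noisy bit per transmission thus attains the original CRLB on exactly the same schedules as unquantized packets do.

### 4.4 An efficiency bound for logarithmic budgets

**Theorem 4.** Under Assumptions 1–4, let $r=\liminf_kN(k)/\ln k<\infty$. Then every scheme, even with feedback and a shared seed, satisfies
$$\operatorname{eff}(\theta)\le\max\Big\{0,\ 1-\frac{\nu}{2Cr}\Big\}\quad\text{for almost every }\theta\in\Theta.\tag{10}$$
For $r=0$, the right side is read as $0$.

**Proof.** Let $\kappa\in(0,1)$ be such that $\{\operatorname{eff}>\kappa\}$ has positive measure. It suffices to prove $r\ge\nu/(2C(1-\kappa))$.

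Choose a bounded set $S$ of positive measure and an integer $k^\circ$ with two properties: $\bar\Sigma$ is bounded on $S$, and $\mathbb E_\theta\|Y_k\|^2\le\nu/\kappa$ for $\theta\in S$ and $k\ge k^\circ$. We work under the law $\mathbb P_S$ of Lemma A.3.

Fix $\lambda>1$. In this proof, $k_j=\lceil k^\circ\lambda^j\rceil$, with $k^\circ$ enlarged so that the $k_j$ increase strictly. Given $\theta$, let $\bar U_j$ be the Gaussian sequence of Lemma B.2. Let $\mathcal R_j$ consist of the seed and the channel outputs up to time $k_j$.

**Part 1: the outputs must track $\bar U_j$.** By Lemma B.2, $\bar U_j-U_{k_j}\to0$ in probability. By Lemma A.3, every limit point $(U,Y)$ in law of $(\bar U_j,Y_{k_j})$ has $\mathbb E[U^TY]=\nu$. The products $\bar U_j^TY_{k_j}$ are bounded in $L^{3/2}$, so their means tend to $\nu$. Hence
$$\limsup_j\mathbb E\|\bar U_j-\kappa Y_{k_j}\|^2\le\nu-2\kappa\nu+\kappa\nu=\nu(1-\kappa).$$
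Define $\Lambda_j=(2\pi e)^{-1}\exp\big(\frac2\nu\mathrm h(\bar U_j\mid\theta,\mathcal R_j)\big)$. The vector $Y_{k_j}$ is a function of $(\theta,\mathcal R_j)$, and the Gaussian law maximizes entropy at a given second moment. Thus
$$\Lambda_1=1,\qquad\Lambda_j\le1,\qquad\limsup_j\Lambda_j\le1-\kappa.\tag{11}$$

**Part 2: the information budget.** Let $\Xi$ collect $\theta$, all system signals and all $\bar U_j$. The seed is independent of $\Xi$. Given the seed and the earlier outputs, each channel output carries at most $C$ nats about $\Xi$. By the chain rule,
$$CN(k_J)\ge\mathrm I(\Xi;\mathcal R_J)\ge\mathrm I(\theta;\mathcal R_J)+\sum_{j=2}^J\mathrm I(\bar U_j;\mathcal R_j\mid\theta,\mathcal R_{j-1}).\tag{12}$$
The first inequality also shows that every $\Lambda_j$ is positive.

Since $\mathrm h(\theta)$ is finite and $\mathbb E\|\tilde\theta_{k_J}\|^2\le c/k_J$,
$$\mathrm I(\theta;\mathcal R_J)\ge\mathrm h(\theta)-\mathrm h(\tilde\theta_{k_J})\ge\tfrac\nu2J\ln\lambda-c.\tag{13}$$

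**Part 3: the cost of tracking.** The innovation of $\bar U_j$ is independent of $(\theta,\mathcal R_{j-1},\bar U_{j-1})$. The entropy power inequality states that $e^{2\mathrm h/\nu}$ is superadditive over independent summands (Cover and Thomas, 2006). Its conditional form follows from Jensen's inequality, and gives
$$\mathrm I(\bar U_j;\mathcal R_j\mid\theta,\mathcal R_{j-1})\ge\frac\nu2\ln\frac{\Lambda_{j-1}/\lambda+1-1/\lambda}{\Lambda_j}.$$
By (11), the sum in (12) is therefore at least
$$\frac\nu2\sum_{j=1}^{J-1}\ln\Big(\frac1\lambda+\frac{1-1/\lambda}{\Lambda_j}\Big)\ge\frac\nu2J\ln\Big(\frac1\lambda+\frac{1-1/\lambda}{1-\kappa}\Big)-o(J).$$
Add (13). Since $N$ is nondecreasing and $\ln k_J\sim J\ln\lambda$, we obtain
$$Cr\ge\frac{\nu}{2\ln\lambda}\ln\Big(1+\frac{\lambda-1}{1-\kappa}\Big).$$
Letting $\lambda\downarrow1$ proves the claim. ∎

**Remark 5.** The proof separates two costs. Describing $\theta$ to accuracy $k^{-1/2}$ takes $\frac\nu2\ln k$ nats, the familiar parametric complexity (Rissanen, 1984). Keeping efficiency $\kappa$ at all times takes a further $\frac{\kappa}{1-\kappa}\cdot\frac\nu2\ln k$ nats, which are spent on following the fluctuations of the RLS estimate.

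### 4.5 Sharpness of the bound

**Theorem 5.** Fix a channel as in Assumption 3, $\beta>1$ and $\varepsilon>0$. There is a $\nu_0$, depending only on these, with the following property. For all orders with $m+n=\nu\ge\nu_0$, there are a schedule with $N(k)/\ln k\to r=\beta\nu/(2C)$ and a scheme, with a shared seed and no feedback, such that
$$\operatorname{eff}(\theta)\ge1-\frac{\nu}{2Cr}-\varepsilon$$
for every system of these orders that satisfies Assumptions 1 and 2.

**Proof.** Fix $\beta'\in(1,\beta)$ with $1/\beta'<1/\beta+\varepsilon$, and take $\nu$ large. Terms $o(1)$ refer to $j\to\infty$ and may depend on the system. Constants in $O(\cdot)$ bounds in $\nu$ depend only on $\beta$, $\beta'$ and the channel.

**Part 1: the scheme.** Take $t_i=\lceil re^{i/r}\rceil$, and use frames of $L=\lceil\sqrt\nu\rceil$ transmissions, starting at times $k_j$. Set
$$\lambda=e^{L/r},\quad\rho=\lambda^{-\beta'/2},\quad\mu=\sqrt{1-\rho^2},\quad\gamma=\lambda^{-(\beta'+1)/4},\quad\gamma_0=\gamma\sqrt\lambda=\rho/\gamma.$$
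Then $k_{j+1}/k_j\to\lambda$ and $k_{j+1}/k_j\le\lambda+1/r\le2$. The numbers $\lambda-1$, $\mu^2$ and $1-\gamma_0$ are positive and of exact order $\nu^{-1/2}$.

*Normalization.* Both sides keep a symmetric matrix $X_j$, with $X_0=0$. Frame $j$ selects one upper-triangular entry, in cyclic order. That entry and its mirror image move by $\pm1/(10j)$ towards the corresponding entry of $\frac12\log\hat\Sigma_{k_j}$, where
$$\hat\Sigma_k=\Big(1+\sum_{l\le k}(y_l-\phi_l^Tz_k)^2\Big)P_k.$$
This costs one message bit. Put $B_j=e^{X_j}/\sqrt{k_j}$ and $B_0=I/\sqrt{k_1}$.

*Directions.* There is a set $\mathcal C$ of unit vectors such that
$$\max_{\chi\in\mathcal C}\chi^Tv\ge\mu\|v\|\ \text{ for all }v,\qquad\ln|\mathcal C|\le\nu\ln(1/\rho)+O(\ln\nu).\tag{14}$$
To see this, take a $1/\nu$-net of the unit sphere with at most $(3\nu)^\nu$ points. For a unit vector $v$, compare the cap $\{\chi:\chi^Tv\ge\mu+1/\nu\}$ with its base. This shows that the cap has relative area at least $a=(\rho^2-3/\nu)^{\nu/2}/(2\nu)$. With positive probability, $\lfloor\nu\ln(3\nu)/a\rfloor+1$ uniform random points meet the caps of all net points, which gives (14).

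*Quantization.* The seed supplies independent Haar orthogonal matrices $Q_j$. Start from $x_0=0$ and $H_1=\nu$. In frame $j$, put $v_j=B_j^{-1}(z_{k_j}-x_{j-1})$. Let $\chi_j\in\mathcal C$ maximize $\chi^TQ_j^Tv_j$, and let $g_j$ be $\|v_j\|$ rounded up to a multiple of $H_j/\nu^5$. Set
$$(x_j,H_{j+1})=\begin{cases}\big(x_{j-1}+\mu g_jB_jQ_j\chi_j,\ \gamma\sqrt\lambda H_j+\nu\big),&\|v_j\|\le H_j,\\[2pt]\big(x_{j-1},\ 2\sqrt\lambda H_j+\nu\big),&\text{otherwise.}\end{cases}\tag{15}$$
A frame has $K=2((\nu^5+1)|\mathcal C|+1)$ possible messages. By (14),
$$\ln K\le(\beta'/\beta)CL+O(\ln\nu)\le C'L,\qquad C'=\tfrac12(1+\beta'/\beta)C<C.$$

*Coding.* The seed also assigns an independent random word in $\{0,1\}^L$ to every finite message sequence. Frame $j$ carries the word of the first $j$ messages. The remote estimator decodes all $j$ messages by maximum likelihood and runs the above recursions on them to obtain $\hat x_j$. It sets $\hat\theta_k=\hat x_j$ for $k_{j+1}\le k<k_{j+2}$.

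**Part 2: the normalization converges.** For every message sequence, $\|X_j\|\le(1+\ln j)/10$. Hence $e^{-X_j}e^{X_{j-1}}$ and its inverse are within $(ej)^{1/5}/(10j)$ of $I$. Uniformly over message sequences, this gives
$$B_{j+1}^{-1}B_j\to\sqrt\lambda I,\qquad\|B_{j+1}^{-1}B_j\|\le2,\qquad\|B_j^{-1}B_{j+1}\|\le2.\tag{16}$$

Fix $\epsilon>0$ and put $j_0=\lceil\ln^2j\rceil$. By Lemma B.1, outside an event of probability at most $c\lambda^{-j_0}$, all entries of $\frac12\log\hat\Sigma_{k_i}-\frac12\log\bar\Sigma$ with $i\ge j_0$ are at most $\epsilon$ in modulus.

Outside that event, an update in frame $i\ge j_0$ replaces the absolute error $\Delta$ of an entry by at most
$$\max\{\Delta-1/(10i),\ \epsilon+1/(10i)\}.$$
The error at frame $j_0$ is at most $c\ln j_0$, while the steps given to each entry between frames $j_0$ and $j$ add up to order $\ln j$. So, for large $j$, all errors at frame $j$ are at most $\epsilon+1/(10j_0)$.

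The exceptional probability decays faster than any power of $j$, and $\|e^{\pm X_j}\|\le(ej)^{1/10}$. Thus
$$e^{\pm X_j}\to\bar\Sigma^{\pm1/2}\quad\text{in every }L^p.\tag{17}$$

Define
$$\omega_j=B_j^{-1}(z_{k_j}-x_j),\qquad w_j=B_j^{-1}(z_{k_j}-z_{k_{j-1}}),\qquad W_j=\bar U_j-\sqrt\lambda\,\bar U_{j-1},$$
with $\bar U_j$ from Lemma B.2. By that lemma and (17),
$$v_j=B_j^{-1}B_{j-1}\omega_{j-1}+w_j,\qquad w_j-W_j\to0\ \text{ in every }L^p.\tag{18}$$
Since $\mathbb E[\bar U_i\bar U_j^T]=\lambda^{-|i-j|/2}I$, we have $W_j\sim\mathcal N(0,(\lambda-1)I)$ and
$$\mathbb E[W_i^T\bar U_j]=\mathbb E[W_i^TW_{j+1}]=0\qquad(2\le i\le j).\tag{19}$$

**Part 3: overflows are negligible.** If there is no overflow, then (14) and $\mu\le\rho$ give
$$\|\omega_j\|^2\le\rho^2\|v_j\|^2+\mu^2(g_j-\|v_j\|)^2\le\rho^2g_j^2\le\rho^2H_j^2.$$
Since $4\gamma_0^\nu\le1$, Lemma A.1 applies with the Euclidean norm and $q=\nu$. Put $V_j=V(v_j,H_j)$. By (16) and (18), with a deterministic $o(1)$,
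$$V_{j+1}\le(\gamma_0+o(1))V_j+\nu+4\nu(\|w_{j+1}\|/\nu)^\nu.\tag{20}$$
In particular, $V_j$ is bounded in every $L^p$.

We have $\mathbb E\|W_j\|^{2\nu}\le(3\nu)^\nu$. So the $L^2$ norm of the last term of (20) has upper limit at most $4\nu(3/\nu)^{\nu/2}\le2^{-\nu}$. Put $\bar H=\nu/(1-\gamma_0)=O(\nu^{3/2})$ and $\Gamma_j=\max\{0,V_j-\bar H\}$. Then (20) gives
$$\limsup_j\|\Gamma_j\|_{L^2}\le2^{-\nu}/(1-\gamma_0),\qquad\limsup_j\|V_j\|_{L^2}\le2\bar H.\tag{21}$$

By (15), $H_j\ge\bar H(1-\gamma_0^j)$. For large $j$, an overflow therefore implies $V_j>4H_j\ge2\bar H$, and hence $\|v_j\|\le V_j\le2\Gamma_j$.

Write $\omega_j=\omega_j^\circ+\pi_j$, where $\omega_j^\circ=v_j-\mu\|v_j\|Q_j\chi_j$. For large $j$ we have $\|\pi_j\|\le V_j/\nu^5+2\Gamma_j$. Consequently,
$$\|\omega_j^\circ\|\le\rho\|v_j\|,\qquad\limsup_j\|\pi_j\|_{L^2}=O(\nu^{-7/2}).\tag{22}$$

**Part 4: the error of the centre.** Let $\mathcal D$ be generated by the system signals and all $\bar U_j$. By Haar invariance, the mean of $\omega_j^\circ$ over $Q_j$ is a positively homogeneous function of $v_j$ that commutes with orthogonal maps. It therefore equals $\tau v_j$ for a constant $\tau$, and $|\tau|\le\rho$ by (22). By (16) and (18), in $L^2$,
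$$\mathbb E[\omega_j\mid\mathcal D]=\tau\sqrt\lambda\,\mathbb E[\omega_{j-1}\mid\mathcal D]+\tau W_j+\mathbb E[\pi_j\mid\mathcal D]+o(1).$$

Here $|\tau|\sqrt\lambda\le\gamma_0$. Thus $\mathbb E[\omega_j\mid\mathcal D]$ is a linear combination of $W_2,\dots,W_j$ with deterministic scalar coefficients, plus a remainder of $L^2$ norm $O(\nu^{-3})+o(1)$. By (19),
$$\limsup_j\big(|\mathbb E[\omega_j^T\bar U_j]|+|\mathbb E[\omega_j^TW_{j+1}]|\big)=O(\nu^{-5/2}).\tag{23}$$
Combining (18) and (21)–(23), we obtain
$$\mathbb E\|\omega_j\|^2\le\rho^2\big(\lambda\,\mathbb E\|\omega_{j-1}\|^2+(\lambda-1)\nu\big)+O(\nu^{-2})+o(1).$$
Since $\rho^2\lambda=\lambda^{1-\beta'}$, it follows that
$$\limsup_j\mathbb E\|\omega_j\|^2\le\frac{(\lambda-1)\nu+O(\nu^{-2})}{1-\lambda^{1-\beta'}}=\frac{\nu}{\beta'-1}+O(\sqrt\nu).$$

By (17), $\sqrt{k_j}\,\bar\Sigma^{-1/2}(x_j-\theta)=\bar U_j-\omega_j+o(1)$ in $L^2$. Using (23) once more,
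$$\limsup_jk_j\,\mathbb E\|\bar\Sigma^{-1/2}(x_j-\theta)\|^2\le\frac{\nu\beta'}{\beta'-1}+O(\sqrt\nu).\tag{24}$$

**Part 5: channel errors.** We use the random coding bound (Gallager, 1968, Section 5.6; for tree codes, see Sahai and Mitter, 2006, Theorem 5.1). For $C'<C$, there are an input law and an exponent $E_0>0$ with the following property. Draw a transmitted word and at most $e^{C'l}$ competitors, all of length $l$ with i.i.d. entries, the competitors being independent of the transmitted word. Then the probability that some competitor has likelihood at least that of the transmitted word is at most $e^{-E_0l}$. An infinite output alphabet is first quantized finely enough that the capacity still exceeds $C'$.

Define $\ell_j$ as in the proof of Theorem 1. The messages do not depend on the random words, and at most $K^\ell$ sequences branch off the true one at frame $j-\ell+1$. So, given the signals and the rotations, $\ell_j=\ell\ge1$ has probability at most $e^{-E_0L\ell}$.

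The bound (8) remains valid for (15). By (16), $\|B_j^{-1}B_i\|\le4^{\ell_j}$ for $j-\ell_j<i\le j$, and the same holds with $B_i$ replaced by its decoded version. Therefore
$$\|B_j^{-1}(\hat x_j-x_j)\|\le2\ell_j12^{\ell_j}H_j.$$
With (17) and (21), this gives, for large $\nu$,
$$\limsup_jk_j\,\mathbb E\|\bar\Sigma^{-1/2}(\hat x_j-x_j)\|^2\le4\bar H^2\sum_{\ell\ge1}(576e^{-E_0L})^\ell\le1.$$

Finally, $k/k_j\le\lambda^2+o(1)$ for $k<k_{j+2}$. Together with (24),
$$\limsup_k\mathbb E\|Y_k\|^2\le\frac{\nu\beta'}{\beta'-1}+O(\sqrt\nu).$$
Hence $\operatorname{eff}(\theta)\ge1-1/\beta'-O(\nu^{-1/2})$, which exceeds $1-1/\beta-\varepsilon$ for large $\nu$. ∎

**Remark 6.** Fix $\kappa\in(0,1)$. Under Assumptions 1–4, the infimum of the $r$ for which efficiency $\kappa$ is attainable on $\Theta$ is
$$(1+o(1))\frac{\nu}{2C(1-\kappa)}\qquad(\nu\to\infty).$$
The scheme of Theorem 5 needs no knowledge of $\theta$, $R$ or $\delta_d$. It does use the channel law and exhaustive searches, and we do not claim that it is computationally efficient.

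## 5 Examples

The following values are computed from the theorems, not from simulations.

**Example 1.** Let $t_i=i+\lceil\exp(i/\ln(i+2))\rceil$, so that $N(k)\sim\ln k\cdot\ln\ln k$. Suppose that bits are dropped with an unknown probability below $1$, and that the remaining bits are flipped with an unknown probability below $1/2$. By Theorem 3, Algorithm 1 with (9) and majority votes attains the original CRLB.

**Example 2.** Let $\nu=5$ and require efficiency $0.9$ on $\Theta$. On an error-free link, Theorem 4 gives $r>36$. With flip probability $0.1$, we have $C\approx0.368$, and it gives $r>67$.

**Example 3.** The adaptive output quantizer of You (2015) reaches efficiency $2/\pi$ with $k$ error-free bits. Since $1-1/(4\ln2)>2/\pi$, Theorem 5 exceeds this efficiency with about $2\nu\ln k$ error-free bits when $\nu$ is large.

## 6 Conclusion

Under Assumptions 1–4, the original CRLB is attainable on $\Theta$ from prescheduled one-bit transmissions exactly when the ratio of consecutive transmission times tends to one. Memoryless channel noise and the absence of feedback do not change this condition. With $r\ln k$ transmissions, the efficiency obeys (10), which is sharp as the number of parameters grows with $r/\nu$ fixed.

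Three questions remain open: the exact efficiency for fixed $\nu$, the effect of event-triggered transmission times, and the case in which the remote estimate is used to choose the input.

## Appendix A. Lemmas

**Lemma A.1.** Let $|\cdot|$ be a norm. Let $\rho>0$, $\gamma\in[1/2,1)$ and $q\ge2$ satisfy $4(\rho/\gamma)^q\le1$. For $H>0$, put
$$V(v,H)=\max\{H,\ 4|v|^q/H^{q-1}\}.$$
Then $V$ is positively homogeneous and subadditive, and $V(v,H)\ge\max\{H,|v|\}$. Moreover:

i) if $|\omega|\le\rho H$, then $V(\omega,\gamma H)\le\gamma V(v,H)$ for every $v$;

ii) if $|v|>H$, then $V(v,H)>4H$ and $V(v,2H)\le\gamma V(v,H)$.

**Proof.** The function $|v|^q/H^{q-1}$ is the perspective of a convex function. So $V$ is convex and positively homogeneous, hence subadditive. The lower bound follows by considering $|v|\le H$ and $|v|>H$ separately.

In i), the hypothesis on $q$ gives $V(\omega,\gamma H)=\gamma H$. In ii), $V(v,2H)=\max\{2H,2^{1-q}V(v,H)\}\le V(v,H)/2$. ∎

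The next lemma is a standard type of tree-code estimate, proved here in the form we need.

**Lemma A.2.** i) There are bytes $\mathsf g_0,\mathsf g_1,\dots$ with the following property. If two bit sequences first differ at position $i+1$, then for every $l\ge1$ their code bytes (4) differ in at least $l/2$ of the positions $i+1,\dots,i+l$.

ii) Use these bytes, fix the message bits, and let $b\ge8$. Suppose that bytes are received wrongly independently, each with probability at most $b^{-8}$ outside a fixed finite set of positions. After any frame, the probability that the first wrong decoded bit is the $l$-th from the end is at most $c(2/b)^l$. The expected number of extensions in the first $j$ frames is at most $cj$. The constants do not depend on the message bits.

**Proof.** i) Draw the bytes independently and uniformly. There are $2^{l-1}$ difference patterns of length $l$ that start with $1$. For each of them, the $l$ byte differences are independent and uniform, because (4) is triangular. More than $l/2$ of them vanish with probability at most $2^l256^{-l/2}=8^{-l}$. The total failure probability is at most $\sum_l2^{l-1}8^{-l}=1/6$.

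ii) Let $\mathcal E(i,l)$ count the wrong bytes at positions $i+1,\dots,i+l$. By Markov's inequality,
$$\mathbb P(\mathcal E(i,l)\ge l/8)\le b^{-l}\,\mathbb E[b^{8\mathcal E(i,l)}]\le c(2/b)^l.\tag{25}$$

Suppose that a string of length $i+l_1$, first wrong at position $i+1$, has the highest score. The list then contains a correct string of some length $i+l_2$ with $l_2\ge1$. Comparing the two scores and using i),
$$-l_1+4\mathcal E(i,l_1)\ge l_2-4\mathcal E(i,l_2).$$
Hence $\mathcal E(i,l)\ge l/8$ for $l=\max\{l_1,l_2\}$. For the decoded string we have $l=l_1$, so (25) gives the first claim.

Summing (25) over $l\ge l_1$ shows that each of the $2^{l_1-1}$ such strings is ever extended with probability at most $c(2/b)^{l_1}$. Since $\sum_{l_1}(4/b)^{l_1}<\infty$, the second claim follows. ∎

The third lemma is a version of the almost-everywhere convolution theorem (van der Vaart, 1998, Chapter 8). Its proof uses the Bayesian reading of least squares (Sternby, 1977).

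Under Assumption 4, give $\theta$ the prior $\mathcal N(z_0,\delta_d^2P_0)$, and let $\bar{\mathbb P}$ be the joint law. For $S\subset\Theta$ of positive measure, put $\mathbb P_S=\bar{\mathbb P}(\,\cdot\mid\theta\in S)$. Let $\mathcal G_k$ be generated by $\mathcal F_k$, the seed and the channel noise. Put $U_k=\sqrt k\,\bar\Sigma^{-1/2}(z_k-\theta)$.

**Lemma A.3.** Under Assumptions 1–4, let $T_k$ be $\mathcal G_k$-measurable. Suppose that $(U_k,\sqrt k\,\bar\Sigma^{-1/2}(T_k-\theta))$ converges in law under $\mathbb P_S$ to $(U,Y)$ along a subsequence, and that $\mathbb E\|Y\|^2<\infty$. Then $\mathbb E[U^TY]=\nu\le\mathbb E\|Y\|^2$.

**Proof.** The input rule cancels from Bayes' formula, so the posterior given $\mathcal G_k$ is $\mathcal N(z_k,\delta_d^2P_k)$. Define
$$\xi_k=\delta_d^{-1}P_k^{-1/2}(z_k-\theta),\qquad\xi_k'=\delta_d^{-1}P_k^{-1/2}(T_k-z_k).$$
Under $\bar{\mathbb P}$, the vector $\xi_k$ is standard normal and independent of $\mathcal G_k$, while $\xi_k'$ is $\mathcal G_k$-measurable.

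The martingale $z_k$ converges almost surely, and its limit is $\theta$ on $\{P_k\to0\}$. By Lemma B.1, $P_k\to0$ almost surely when $\theta\in S$. Thus $\{\theta\in S\}$ agrees almost surely with the event $\{P_k\to0,\ \lim z_k\in S\}\in\mathcal F_\infty$.

It follows that there are events $A_k\in\mathcal F_k$ with $\bar{\mathbb P}(\,\cdot\mid A_k)\to\mathbb P_S$ in total variation. Given $A_k$, the vector $\xi_k$ is still standard normal and independent of $\xi_k'$.

Under $\mathbb P_S$, we have $\sqrt k\,\bar\Sigma^{-1/2}\delta_dP_k^{1/2}\to I$ almost surely. So $(\xi_k,\xi_k')$ converges in law to $(U,Y-U)$ along the subsequence. Hence $U$ is standard normal and independent of $Y-U$, which gives both claims. ∎

## Appendix B. Properties of the RLS algorithm

The moment rates and the efficiency of RLS were established by Liu, Ke and Zhao (2025). We also need increment bounds and a Gaussian coupling, so we give direct proofs. Put $G_k=\sum_{l\le k}\phi_l\phi_l^T$ and $M_k=\sum_{l\le k}\phi_ld_l$.

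**Lemma B.1.** Under Assumptions 1 and 2, for all $p\ge2$ and $\epsilon>0$:

i) $G_k/k\to R$ and $kP_k\to R^{-1}$, almost surely and in $L^p$;

ii) $\|z_k-\theta\|_{L^p}\le c/\sqrt k$, and $\|z_k-\theta\|=O(\sqrt{\ln k/k})$ a.s.;

iii) $\|z_k-z_l\|_{L^p}\le c(1/l-1/k)^{1/2}$ for $1\le l\le k$;

iv) the matrix $\hat\Sigma_k$ of Section 4.5 satisfies $\mathbb P(\|\hat\Sigma_k-\bar\Sigma\|>\epsilon)=O(1/k)$.

**Proof.** i) By Assumption 1, $\phi_l=\mathbb E\phi_l+\sum_i\Phi_i(l)e_{l-i}$, with bounded means and $\sum_i\sup_l\|\Phi_i(l)\|<\infty$. So $\phi_l$ is bounded in every $L^p$.

Expand $G_k-\mathbb EG_k$ by lags. For a fixed lag, or a fixed pair of lags, the sum over $l$ is a martingale. The Burkholder and Minkowski inequalities give $\|G_k-\mathbb EG_k\|_{L^p}\le c\sqrt k$. Hence $\mathbb P(\|G_k/k-R\|>\epsilon)$ decays faster than any power of $k$. Since $P_k=(P_0^{-1}+G_k)^{-1}\le P_0$, claim i) follows.

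ii) The same inequalities give $\|M_k-M_l\|_{L^p}\le c\sqrt{k-l}$. The moment bound then follows from i), Hölder's inequality and
$$z_k-\theta=P_k\big(M_k+P_0^{-1}(z_0-\theta)\big).\tag{26}$$
By Doob's inequality, $\mathbb P(\max_{k\le2^s}\|M_k\|>\sqrt{s2^s})\le c/s^2$. The Borel–Cantelli lemma gives the almost sure rate.

iii) By (26), $z_k-z_l=P_k[M_k-M_l-(G_k-G_l)(z_l-\theta)]$. The $L^p$ norm of the right side is at most
$$c\,\frac{\sqrt{k-l}}{k}+c\,\frac{k-l}{k\sqrt l}\le2c\sqrt{\frac{k-l}{kl}}.$$

iv) The residual sum in $\hat\Sigma_k$ equals
$$\sum_{l\le k}d_l^2-2(z_k-\theta)^TM_k+(z_k-\theta)^TG_k(z_k-\theta).$$
The last two terms are bounded in $L^2$. Now apply Chebyshev's inequality and the tail bound from i). ∎

**Lemma B.2.** Under Assumptions 1 and 2, let $U_k=\sqrt k\,\bar\Sigma^{-1/2}(z_k-\theta)$. Enlarge the probability space by independent auxiliary Gaussian vectors.

i) There are standard normal vectors whose $L^2$ distance from $U_k$ tends to zero.

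ii) Let $k_j$ increase strictly, with $k_j/k_{j-1}\to\lambda>1$. There are standard normal vectors
$$\bar U_j=\lambda^{-1/2}\bar U_{j-1}+(1-1/\lambda)^{1/2}\eta_j\qquad(j\ge2)$$
such that $U_{k_j}-\bar U_j\to0$ in every $L^p$. Here $\bar U_1$ is auxiliary. The vector $\eta_j$ is standard normal and independent of $\mathcal G_{k_{j-1}}$ and $\bar U_1,\dots,\bar U_{j-1}$ jointly.

**Proof.** By (26) and Lemma B.1,
$$U_k-R^{-1/2}M_k/(\delta_d\sqrt k)\to0\quad\text{in }L^2.\tag{27}$$

Let $k\to\infty$, with $l/k$ tending to a limit below $1$. Put $\psi_i=R^{-1/2}\phi_i/\sqrt{k-l}$ and $\Psi_s=\sum_{l<i\le s}\psi_i\psi_i^T$. By Lemma B.1 i),
$$\max_{l\le s\le k}\Big\|\Psi_s-\frac{s-l}{k-l}I\Big\|\to0\quad\text{a.s.}$$
Let $\tau$ be the largest $s\in[l,k]$ with $\Psi_s\le I$. Then $\Psi_\tau\to I$ almost surely, and $\{i\le\tau\}\in\mathcal F_{i-1}$. With a fresh standard normal vector $\zeta$, define
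$$\eta=\sum_{l<i\le\tau}\psi_id_i/\delta_d+(I-\Psi_\tau)^{1/2}\zeta.$$

For each $a\in\mathbb R^\nu$, the process
$$\exp\Big(\sqrt{-1}\sum_{l<i\le s\wedge\tau}a^T\psi_id_i/\delta_d+\tfrac12a^T\Psi_{s\wedge\tau}a\Big)$$
is a bounded martingale in $s$. Hence the conditional characteristic function of $\eta$ given $\mathcal F_l$ is $e^{-\|a\|^2/2}$. Moreover,
$$\mathbb E\Big\|\eta-\frac{R^{-1/2}(M_k-M_l)}{\delta_d\sqrt{k-l}}\Big\|^2=\mathbb E\operatorname{tr}(\Psi_k-\Psi_\tau)+\mathbb E\operatorname{tr}(I-\Psi_\tau)\to0.$$

Taking $l=0$ and using (27) proves i).

For ii), let $\eta_j$ be the vector built from $(l,k)=(k_{j-1},k_j)$. The stated independence holds because the seed, the channel noise and the earlier auxiliary vectors are independent of the signals and of $\zeta$. By (27),
$$\|U_{k_j}-\bar U_j\|_{L^2}\le\lambda^{-1/2}\|U_{k_{j-1}}-\bar U_{j-1}\|_{L^2}+o(1).$$
This gives convergence in $L^2$. All moments are bounded, so the convergence holds in every $L^p$. ∎
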